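# A short proof of the Nock–Sebban bound on the risk of the nearest neighbor rule

Claude

*Autonomous unpublished manuscript*

**Abstract**

Nock and Sebban (2001) bounded the risk of the nearest neighbor rule on a fixed finite sample by the Cover–Hart bound plus a penalty which shrinks as the Bayes risk grows. We give a short proof of their theorem, with the same hypotheses and the same conclusion. It rests on one cancellation: the excess risk and the covariance in their hypothesis add up to a product of two nonnegative factors.

*Keywords:* Nearest neighbor; Excess risk; Cover–Hart inequality; Finite sample

## 1. Introduction

Given labeled points $\boldsymbol S$ in a metric space $\boldsymbol X$, the nearest neighbor (NN) rule classifies a new observation by copying the label of the closest point of $\boldsymbol S$. The idea goes back to Fix and Hodges (1951). For a problem with $c$ classes and Bayes risk $P_*$, Cover and Hart (1967) proved under mild regularity conditions that its large-sample risk is at most $2P_*-cP_*^2/(c-1)$.

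On a finite sample, an observation and its neighbor may have different class probabilities, and the bound needs a penalty term. Drakopoulos (1995) obtained such terms for a fixed sample under Hölder continuity. Nock and Sebban (2001) showed that, under a covariance hypothesis, the penalty need only involve the Bayes class, and can be multiplied by $1-cP_*/(c-1)$. Kontorovich and Weiss (2014) later gave a short argument for another multiclass bound, averaged over samples, whose penalty has neither of these two features. The only earlier proof of the Nock–Sebban theorem that we know is the original one.

That proof expands the risk around its large-sample value. It extracts the Cover–Hart expression with the help of a variance term, cancels this variance against part of the remainder, and rearranges what is left into a covariance. We avoid all of these steps by starting from the excess of the NN risk over the Bayes risk. The standard formula for this excess has the same shape as the covariance, and it is enough to add the two.

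For the excess risk formula, see Devroye et al. (1996, Theorem 2.2) in the case of two classes, and for instance Hsu (2020) in general. Chaudhuri and Dasgupta (2014) apply its two-class form to NN rules. Treating the Bayes class separately and averaging a concave local bound are ideas of Cover and Hart (1967), also used by Nock and Sebban.

## 2. Definitions and related theorems

We keep the setting of Nock and Sebban (2001). An observation $X$ takes values in $\boldsymbol X$, and its class $\Theta_X$ is one of $\theta_1,\ldots,\theta_c$, with $c\geqslant 2$. Expectation over $X$ is written $\mathbb E$. The points of the finite sample $\boldsymbol S$ are fixed, and $x'$ denotes the one nearest to $x$. Put

$$
a_i(x)=\Pr(\Theta_X=\theta_i\mid X=x),\qquad b_i(x)=a_i(x').
$$

The *Bayes class* $m_x$ is an index maximizing $a_i(x)$, and the other $c-1$ classes are called *minor*. Ties between neighbors or classes are broken in any fixed measurable way.

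The labels of $x$ and $x'$ are drawn independently, with probabilities $a_i(x)$ and $b_i(x)$, and the NN rule errs when they differ. The local risks of the Bayes and NN rules are therefore

$$
P_*(x)=1-a_{m_x}(x),\qquad P_{\boldsymbol S}(x)=1-\sum_{i=1}^c a_i(x)b_i(x).
$$

The overall risks are $P_*=\mathbb E\,P_*(X)$ and $P_{\boldsymbol S}=\mathbb E\,P_{\boldsymbol S}(X)$. The first hypothesis limits the change in class probabilities between a point and its neighbor.

**(H)** There are positive nondecreasing functions $f_i:\mathbb R^+\to[0,1]$ such that, for all $i$ and $x$,

$$
|a_i(x)-b_i(x)|\leqslant\delta_i(x),\qquad\text{where }\ \delta_i(x)=f_i(\mathrm d(x,x')).
$$

We recall the following bound for comparison only, in the form quoted by Nock and Sebban.

**Theorem 1** (Drakopoulos, 1995). *If* (H) *holds with Hölder bounds* $f_i(t)=K_it^{\alpha_i}$, *where* $K_i,\alpha_i>0$, *then*

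$$
P_*\leqslant P_{\boldsymbol S}\leqslant 2P_*-\frac{c}{c-1}P_*^2+\sup_{x\in\boldsymbol X}\max_i\delta_i(x).
$$

## 3. The short proof

Let $\bar a(x)$ and $\bar b(x)$ be the means of $a_i(x)$ and $b_i(x)$ over the minor classes $i\neq m_x$. In particular, $\bar a(x)=P_*(x)/(c-1)$. The covariance used by Nock and Sebban is the unnormalized sum

$$
C(x)=\sum_{i\neq m_x}\bigl(a_i(x)-\bar a(x)\bigr)\bigl(b_i(x)-\bar b(x)\bigr),
$$

and their second hypothesis is

**(H\*)** $\quad\mathbb E\,C(X)\geqslant0$.

**Theorem 2** (Nock and Sebban, 2001, Theorem 3). *Assume* (H) *and* (H\*), *and let* $\Delta=\sup_{x\in\boldsymbol X}\delta_{m_x}(x)$. *Then*

$$
P_*\leqslant P_{\boldsymbol S}\leqslant 2P_*-\frac{c}{c-1}P_*^2+\Delta\left(1-\frac{cP_*}{c-1}\right).
$$

**Proof.** The claim is that $0\leqslant P_{\boldsymbol S}-P_*\leqslant g(P_*)$, where $g$ is the concave quadratic

$$
g(t)=\left(1-\frac{ct}{c-1}\right)(t+\Delta).
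$$

Fix $x$, and omit it from $a_i$, $b_i$, $\bar a$ and $m$. Since $\sum_i b_i=1$ and $\sum_{i\neq m}(a_i-\bar a)=0$, the definitions give

$$
P_{\boldsymbol S}(x)-P_*(x)=\sum_{i\neq m}(a_m-a_i)\,b_i,
\qquad
C(x)=\sum_{i\neq m}(a_i-\bar a)\,b_i .
$$

The first sum is nonnegative, which proves the lower bound. When the two sums are added, the $a_i$ cancel:

$$
P_{\boldsymbol S}(x)-P_*(x)+C(x)=(a_m-\bar a)(1-b_m).\tag{1}
$$

The factor $a_m-\bar a$ equals $1-cP_*(x)/(c-1)$, and is nonnegative because $a_m$ is maximal. The factor $1-b_m$ is at most $P_*(x)+\Delta$ by (H). So their product is at most $g(P_*(x))$. Taking expectations, and using (H\*) and then Jensen's inequality, we obtain

$$
P_{\boldsymbol S}-P_*\leqslant\mathbb E\,g(P_*(X))\leqslant g(P_*).\qquad\square
$$

Multiplied out, Eq. (1) is the local identity which Nock and Sebban reach at the end of their computation. What is new here is the factored form and its direct derivation. Both factors have a meaning: $1-b_m$ is the probability that the NN rule picks a minor class, and $a_m-\bar a$ is the extra risk of picking a minor class uniformly at random. Hypothesis (H\*) thus says exactly that, on average, the NN rule chooses among the minor classes at least as well as a uniform guess.

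With two classes there is only one minor class, so $C(x)=0$ everywhere and (H\*) is automatic. This recovers the other result of their paper.

**Corollary 3** (Nock and Sebban, 2001, Corollary 4). *If* $c=2$ *and* (H) *holds, then*

$$
P_*\leqslant P_{\boldsymbol S}\leqslant 2P_*-2P_*^2+\Delta(1-2P_*).
$$

The same reading of (H\*) suggests an example showing that it cannot be dropped for three classes: let the neighbor favor the wrong minor class. Take $\boldsymbol X=\{s,z\}$, $\boldsymbol S=\{s\}$ and $\Pr(X=s)=1/4$, with class probabilities $(2/3,\,0,\,1/3)$ at $s$ and $(2/3,\,1/3,\,0)$ at $z$. Then

$$
P_*=\frac13,\qquad P_{\boldsymbol S}=\frac14\cdot\frac49+\frac34\cdot\frac59=\frac{19}{36}.
$$

The upper bound of Theorem 2 would be $1/2+\Delta/2$. Since $a_1$ is constant, $\Delta$ can be taken arbitrarily small, and the bound then fails. In agreement with Eq. (1), we have $\mathbb E\,C(X)=-1/36$.

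## 4. Conclusion

The Nock–Sebban bound follows from adding two sums, bounding one factor, and applying Jensen's inequality. The argument also explains the shape of the bound. The Cover–Hart excess $P_*-cP_*^2/(c-1)$ and the finite-sample penalty are the two terms of the single product $\bigl(1-cP_*/(c-1)\bigr)(P_*+\Delta)$. Only the Bayes class enters the penalty, because its probability at the neighbor determines how often the NN rule departs from the Bayes rule. The penalty shrinks on hard problems, because such a departure then costs little on average.

## References

Chaudhuri, K., Dasgupta, S., 2014. Rates of convergence for nearest neighbor classification. In: Advances in Neural Information Processing Systems 27. arXiv:1407.0067.

Cover, T.M., Hart, P.E., 1967. Nearest neighbor pattern classification. IEEE Trans. Information Theory 13, 21–27.

Devroye, L., Györfi, L., Lugosi, G., 1996. A Probabilistic Theory of Pattern Recognition. Springer, New York.

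Drakopoulos, J.A., 1995. Bounds on the classification error of the nearest neighbor rule. In: Proc. 12th International Conference on Machine Learning, pp. 203–208.

Fix, E., Hodges, J.L., 1951. Discriminatory analysis, nonparametric discrimination. Report 4, Project 21-49-004, USAF School of Aviation Medicine, Randolph Field, TX.

Hsu, D., 2020. One-against-all. Lecture notes for COMS 4771, Columbia University.

Kontorovich, A., Weiss, R., 2014. Maximum margin multiclass nearest neighbors. arXiv:1401.7898.

Nock, R., Sebban, M., 2001. An improved bound on the finite-sample risk of the nearest neighbor rule. Pattern Recognition Letters 22, 407–412.
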